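# Context-dependent manifold capacity without replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold capacity counts how many neural manifolds per dimension a readout can classify. Mignacco, Chou and Chung used the replica method to obtain a formula for this quantity when the readout is gated by context. We give a short rigorous proof for arbitrary manifold shapes, gating functions, context correlations and nonnegative margins. Once the gating fields are fixed, each context asks whether a Gaussian image of a sphere meets a convex set. A reflection argument then shows that the weights gain nothing by aligning with the context vectors. No order parameters or saddle-point equations appear. The proof uses spectral conditions on the manifold covariance. We show that the formula is false for unrestricted covariances, and we give a corrected version that holds for all of them.

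## I. Introduction

A neural representation is useful to the extent that a downstream neuron can read it out. Cover [1] and Gardner [2] made this idea quantitative by counting the randomly labeled points that a hyperplane can separate. Their theory was later extended to manifolds [3] and to correlated manifolds [4]. Mignacco, Chou and Chung [5] took the step to nonlinear decisions by dividing the input space into *contexts*, each served by its own linear classifier. Their main result expresses the inverse capacity as the mean squared distance from a Gaussian vector to a convex set, evaluated in the hardest context.

### A. Motivation

The derivation in Ref. [5], the only one we know of, is a replica calculation with matrix order parameters. It assumes replica symmetry and exchanges two limits. It also assumes that the weights of different contexts are orthogonal to each other and to the context vectors.

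Shorter routes exist in the absence of contexts. Gardner's formula was proved by Shcherbina and Tirozzi [6], and Stojnic [7] recovered the threshold by applying Gordon's inequality [8] to the primal and dual problems. This argument now belongs to a general theory of random convex programs [9–11]. Random projections and conic geometry have also been applied to manifold classification and regression [12, 13], and Clark and Sompolinsky [14] gave a concise cavity derivation for independent manifolds.

Gating adds an obstacle that these works do not face. The constraints now depend on the data, because the data determine where the context boundaries cut each manifold. A weight vector could exploit this dependence by leaning toward the context vectors. There are only finitely many such directions, but they can change the capacity at leading order, as we show in Sec. III C.

### B. Main contributions

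We first condition on the gating fields. This reduces the problem exactly to the setting of Stojnic's argument, which we prove in full.

We then remove the overlap with the context vectors by reflection. Reversing all signs preserves the law of the problem and reverses the overlap. By concentration of measure, a typical instance therefore has near-solutions with both signs of the overlap, and a convex combination of them has none. The same argument repairs the few constraints lost along the way. It combines the blowing-up principle [15] with the pigeonhole-and-halve device of discrepancy theory [16].

Finally, a variance estimate shows that the threshold is sharp. Unlike the replica calculation, the proof never evaluates the volume of solutions or compares weights across contexts.

## II. Theoretical framework

### A. The model

Let $\mathcal S\subset\mathbb R^D$ be nonempty and compact. The $P$ manifolds consist of the points
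$$x^\mu(s)=u_0^\mu+\sum_{i=1}^D s_iu_i^\mu\in\mathbb R^N,\qquad s\in\mathcal S .$$
Put $m=P(D+1)$. The vectors $u_i^\mu$ are the rows of $LG$, where $G$ is an $m\times N$ standard Gaussian matrix and $\Sigma=LL^\top$ is positive definite. The labels $y^\mu=\pm1$ are uniform and independent of each other and of $G$.

The context vectors $r_1,\dots,r_K$ are fixed unit vectors with Gram matrix $\Phi$. An arbitrary Borel function of $(r_k^\top x)_{k\le K}$ assigns each input $x$ to a context $c(x)$ in a finite set $M$. The readout is
$$f(x)=w_{c(x)}^\top x,\qquad \|w_c\|=1 .$$
This is the model of Ref. [5], with a factor $\sqrt N$ moved from $w_c$ and $r_k$ to the inputs. We keep $\mathcal S$, $\Phi$, the gating rule and the margin $\gamma\ge0$ fixed as $P\to\infty$.

By rotation invariance, we place the $r_k$ in the first $K$ coordinates. We write $G=(G_0,G_1)$, where $G_0$ consists of the first $K$ columns. The gating fields $R=(Gr_k)_k$ have independent $\mathcal N(0,\Phi)$ rows and depend only on $G_0$. They determine the pieces
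$$\mathcal S_c^\mu=\{s\in\mathcal S: c(x^\mu(s))=c\}.$$

### B. Manifold capacity

We call the manifolds *separable* if some readout achieves $\inf_{\mu,s}y^\mu f(x^\mu(s))>\gamma$. Appendix C treats the convention in which equality is allowed. We increase $N$ by appending columns to $G$, which preserves separability. The *critical dimension* $N_*$ is the least $N>K$ at which the manifolds are separable.

View $H\in\mathbb R^m$ as $P$ blocks in $\mathbb R^{D+1}$, and define
$$J_c(H)=\inf_{\mu\le P,\ s\in\mathcal S_c^\mu}y^\mu\big\langle (LH)^\mu,(1,s)\big\rangle,\qquad \mathcal H_c=\{H:J_c(H)\ge\gamma\},\tag{1}$$
with $\inf\emptyset=+\infty$. Thus $J_c(Gw)$ is the margin of $w$ in context $c$. Let $\xi_c$ be independent standard Gaussian vectors in $\mathbb R^m$. The formula of Ref. [5] is
$$\frac1{\alpha^*}=\mathbb E Z,\qquad Z=\max_{c\in M}\ \min_{H\in\mathcal H_c}\frac1P\|H-\xi_c\|^2 .\tag{2}$$

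**Theorem.** *Suppose that there are constants $\lambda,\Lambda>0$ and $\ell$, independent of $P$, such that*
$$\text{all eigenvalues of }\Sigma\text{ are at least }\lambda,\text{ and at most }\ell\text{ of them exceed }\Lambda.\tag{3}$$

*(i) Then $\mathbb E|N_*/P-Z|\to0$. In particular, Eq. (2) gives the mean critical dimension per manifold.*

*(ii) If also $\|\Sigma\|=o(P)$, then $\mathbb E|N_*/P-\mathbb EZ|\to0$. Hence, if $\mathbb EZ\to1/\alpha^*$ and $P/N\to\alpha$, the probability of separability tends to one for $\alpha<\alpha^*$ and to zero for $\alpha>\alpha^*$.*

Here $\|\Sigma\|$ is the operator norm. No assumption is made on the eigenvectors. Condition (3) includes the uniform correlations $\Sigma=(1-\sigma)I+\sigma\mathbf 1\mathbf 1^\top$, $0\le\sigma<1$, studied in Ref. [5].

The theorem follows from a finite-size statement that needs no spectral condition. Let $V$ be the column space of $G_0$, and set
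$$\mathcal B_c=\Big\{H: J_c(H+G_0a)>\gamma\sqrt{1+\|a\|^2}\ \text{ for some }a\in\mathbb R^K\Big\}.\tag{4}$$
The vector $a$ describes the component of the weights along the context directions.

**Proposition.** *For every positive definite $\Sigma$,*
$$\mathbb E\Big(\sqrt{N_*}-\max_c\operatorname{dist}(\xi_c,\mathcal B_c)\Big)^2\le C,\tag{5}$$
*where $C$ depends only on $K$ and $|M|$. Moreover, for every $\xi$,*
$$\operatorname{dist}(\xi,\mathcal H_c+V)\le\operatorname{dist}(\xi,\mathcal B_c)\le\operatorname{dist}(\xi,\mathcal H_c).\tag{6}$$

Under condition (3), reflection shows that the two ends of Eq. (6) differ by $o(\sqrt P)$. The proofs are in Appendix A.

## III. Examples

### A. Special case: random points

Take $D=0$ and $\Sigma=I$, and let $p_c$ be the probability of context $c$. The minimization in Eq. (2) separates over the points, and the law of large numbers gives
$$\frac1{\alpha^*}=\Big(\max_c p_c\Big)\,\mathbb E(\gamma-\xi)_+^2,\qquad \xi\sim\mathcal N(0,1).$$
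For orthogonal context hyperplanes and $\gamma=0$, we recover $\alpha^*=2^{K+1}$. For $\gamma>0$, Gardner's integral $\mathbb E(\gamma-\xi)_+^2$ should replace the factor $(1+\gamma^2)/2$ in Eq. (6) of Ref. [5].

### B. Uniform correlations

The additional condition in part (ii) cannot be dropped. Take $D=0$, $\gamma=0$, one context hyperplane, and $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$. The projections of the points on $r_1$ have the form $(\theta+\theta^\mu)/\sqrt2$, with $\theta$ and the $\theta^\mu$ independent standard Gaussians. The fraction of positive projections tends to the normal distribution function at $\theta$. This limit $p$ is uniform on $[0,1]$.

By Cover's count, stated in Appendix C, $q$ points require $q/2+o(q)$ dimensions. Hence $N_*/P\to\max(p,1-p)/2$, which is uniform on $[1/4,1/2]$. By part (i), Eq. (2) returns $\alpha^*=8/3$. Yet for every $2<\alpha<4$, the probability of separability tends to $4/\alpha-1$. The formula gives the correct mean, but there is no sharp threshold.

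### C. A nearly singular covariance

One small eigenvalue can invalidate even the mean. Take $D=0$, $\gamma=1$, and one context hyperplane. Let $x^1=g^1$ and $x^\mu=g^\mu-g^1$ for $\mu\ge2$, where the $g^\mu$ are the rows of $G$. All eigenvalues of $\Sigma$ equal one, except for one of order $P$ and one of order $1/P$.

Condition on $y^1=1$ and $R^1=\theta>0$. The positive context imposes $H^1\ge1$. It also imposes $y^\mu(H^\mu-H^1)\ge1$ for the points with $R^\mu>\theta$, whose limiting fraction we call $p$. At $H^1=h$, the mean cost of one such constraint is
$$F(h)=\mathbb E(1+yh-\xi)_+^2 .$$
This function is even and strictly convex. By convexity and the law of large numbers, the two contexts contribute $pF(1)$ and $(1-p)F(0)$ to Eq. (2). For small $\theta$ the first is larger, so $Z\to pF(1)$.

Now use a small $a>0$ in Eq. (4), and put $b=\sqrt{1+a^2}$. For the positive context, $P^{-1}\operatorname{dist}^2(\xi,\mathcal B_+)$ is asymptotically at most
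$$\mathbb E\big[\mathbf 1_{R>\theta}\,(b+y(b-aR)-\xi)_+^2\big]=pF(1)-aF'(1)\,\mathbb E[R\,\mathbf 1_{R>\theta}]+O(a^2),$$
where $R\sim\mathcal N(0,1)$. This is smaller than $pF(1)$.

By the Proposition, $N_*/P$ lies below $Z$ by a constant with probability bounded away from zero. The Proposition also gives $\mathbb E(N_*/P-Z)_+\to0$. Therefore $\liminf(\mathbb EZ-\mathbb EN_*/P)>0$.

## IV. Discussion

The proof explains each part of Eq. (2). The distance comes from Gaussian comparison. The maximum appears because each context has its own weights. The absence of an overlap with the context vectors follows from the sign symmetry of the labels, and it requires a condition on $\Sigma$.

The examples show that neither the lower bound in condition (3) nor the extra condition in part (ii) can be omitted. We do not know whether the bound on the number of large eigenvalues is necessary. Outside condition (3), Eq. (5) still determines the critical dimension through a convex program with only $K$ additional variables. It may therefore be the safer estimator for strongly correlated recordings.

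## Appendix A: Derivation of the capacity formula

We use two standard concentration inequalities [17].

- A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr(f-\mathbb Ef\ge s)\le e^{-s^2/2}$ and $\operatorname{Var}f\le1$.
- Let $f$ depend on $P$ independent variables and change by at most $b$ when one of them is changed. Then $\Pr(f-\mathbb Ef\ge s)\le e^{-2s^2/(Pb^2)}$ and $\operatorname{Var}f\le Pb^2$.

We write *w.h.p.* for "with probability tending to one".

### 1. Reduction to a distance

For a nonempty set $B\subset\mathbb R^m$, let $\delta=\mathbb E\operatorname{dist}(\xi,B)$, with $\xi$ standard Gaussian. Let $\Gamma_n$ be the first $n$ columns of a standard Gaussian matrix with $m$ rows. Let $n(B)$ be the least $n\ge1$ such that $\Gamma_ne\in B$ for some unit vector $e$.

**Lemma 1.** *We have $\Pr(n(B)\le n)\le e^{-(\delta-\sqrt n)_+^2/2}$. If $B$ is open and convex, and $tB\subset B$ for all $t\ge1$, then also $\Pr(n(B)>n)\le e^{-(\sqrt n-1-\delta)_+^2/2}$.*

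*Proof.* Let $T$ be a nonempty set of unit vectors in $\mathbb R^n$, let $\psi:T\to\mathbb R$ be bounded above, and let $\zeta$ be standard Gaussian in $\mathbb R^n$. Gordon's inequality, proved in Appendix B, gives
$$\mathbb E\inf_{e\in T}\big[\operatorname{dist}(\Gamma_ne,B)-\psi(e)\big]\ \ge\ \delta-\mathbb E\sup_{e\in T}\big[\langle e,\zeta\rangle+\psi(e)\big].\tag{A1}$$
The infimum is 1-Lipschitz in $\Gamma_n$. If $T$ is the sphere and $\psi=0$, its mean is at least $\delta-\sqrt n$, and it vanishes when $n(B)\le n$. Concentration gives the first bound.

For the second bound we may assume $0\notin B$, since otherwise $B=\mathbb R^m$. If $n(B)>n$, the dilation property shows that the image of the whole unit ball misses $B$. A separating hyperplane then gives a unit vector $u$ with
$$\|\Gamma_n^\top u\|\le\psi(u):=\inf_{H\in B}\langle u,H\rangle .$$
Apply Eq. (A1) to $\Gamma_n^\top$, with target set $\{0\}$ and $T=\{u:\psi(u)>-\infty\}$. Since $\langle u,\xi\rangle+\psi(u)\le\operatorname{dist}(-\xi,B)$, we obtain
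$$\mathbb E\inf_{u\in T}\big[\|\Gamma_n^\top u\|-\psi(u)\big]\ge\mathbb E\|\zeta\|-\delta\ge\sqrt n-1-\delta .$$
Concentration again finishes the proof. ∎

*Proof of the Proposition.* Condition on $G_0$ and $y$. This fixes every $J_c$ and leaves $G_1$ standard Gaussian. Unless it is identically $+\infty$, the function $J_c$ is continuous, concave and positively homogeneous. Hence $\mathcal B_c$ is open and convex. Replacing $(H,a)$ by $(tH,ta)$ shows that $t\mathcal B_c\subset\mathcal B_c$ for $t\ge1$.

Put $e_0=(1,0,\dots,0)\in\mathbb R^{D+1}$, and define $H^\circ$ by $(LH^\circ)^\mu=y^\mu e_0$. Then $J_c(H+\varepsilon H^\circ)=J_c(H)+\varepsilon$. It follows that $\gamma H^\circ\in\mathcal H_c\subset\overline{\mathcal B_c}$. By definition, $\mathcal B_c\subset\mathcal H_c+V$. This proves Eq. (6).

Context $c$ can be classified exactly when some nonzero $w=(a,e)$ satisfies $J_c(G_0a+G_1e)>\gamma\|w\|$. This condition is open and invariant under positive scaling, so we may take $\|e\|=1$. The existence of a suitable $a$ then means that $G_1e\in\mathcal B_c$. Since the contexts have separate weights,
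$$N_*=K+\max_c n(\mathcal B_c).$$
By Lemma 1 and Gaussian concentration, $\sqrt{n(\mathcal B_c)}$ and $\operatorname{dist}(\xi_c,\mathcal B_c)$ both differ from $\mathbb E_\xi\operatorname{dist}(\xi,\mathcal B_c)$ by $O(1)$, with Gaussian tails. This proves Eq. (5). ∎

### 2. Reflection

Fix closed convex sets $C^1,\dots,C^P\subset\mathbb R^{D+1}$ containing $\gamma e_0$, and a subspace $V\subset\mathbb R^m$ of dimension at most $K$. The only randomness in the next lemma is $X=(y,\xi)$. Let
$$I(H)=\{\mu:y^\mu(LH)^\mu\notin C^\mu\}$$
be the set of constraints that $H$ violates, and put
$$d=\inf_{I(H)=\emptyset}\frac{\|H-\xi\|}{\sqrt P},\qquad d_\eta=\inf_{|I(H)|\le\eta P,\ v\in V}\frac{\|H+v-\xi\|}{\sqrt P}.$$

**Lemma 2.** *Assume condition (3), and let $\eta=\eta_P\to0$. Then $\mathbb E(d-d_\eta)^2\to0$ and $\operatorname{Var}d\to0$, uniformly in the sets $C^\mu$ and the subspace $V$.*

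*Proof.* The choice $H=\gamma H^\circ$ gives
$$0\le d_\eta\le d\le\|\xi\|/\sqrt P+\gamma/\sqrt\lambda,\tag{A2}$$
so $d^2$ is uniformly integrable. It therefore suffices to show that every sequence of choices of $(C^\mu,V)$ with $P\to\infty$ has a subsequence along which $d$ and $d_\eta$ converge in probability to the same constant.

Call $(H,v)\in\mathbb R^m\times V$ a *$t$-fit* to $X$ if
$$\|H+v-\xi\|\le(t+\tau_P)\sqrt P,\qquad |I(H)|\le\tau_PP .$$
Here $\tau_P\to0$ is a deterministic tolerance. We use the following two facts finitely many times, enlarging the tolerance at each use.

**(a)** *A convex combination of two $t$-fits to $X$ is a $t$-fit.* Indeed, it satisfies every constraint that both of them satisfy.

**(b)** *Let $\mathcal F=\mathcal F_P$ be a deterministic set. If $X$ has a $t$-fit in $\mathcal F$ with probability at least $e^{-o(P)}$, then w.h.p. it has one in $\mathcal F$ and one in $-\mathcal F$.*

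To prove (b), let $A$ be the set of instances with such a fit, and let
$$\Delta(X)=\inf_{(y',\xi')\in A}\Big[\|\xi-\xi'\|+P^{-1/2}\,\#\{\mu:y^\mu\ne y'^\mu\}\Big].$$
The two concentration inequalities give $\Pr(|\Delta-\mathbb E\Delta|\ge s)\le4e^{-s^2/8}$. Since $\Delta$ vanishes on $A$, we get $\mathbb E\Delta=o(\sqrt P)$. So w.h.p. $X$ differs from a point of $A$ by $o(P)$ labels and by $o(\sqrt P)$ in $\xi$. A fit to that point is also a fit to $X$. The same holds for $-X$, which has the law of $X$, and the negative of a fit to $-X$ is a fit to $X$. This proves (b).

Call $t\ge0$ *attainable* if, along some subsequence and for some tolerance, a $t$-fit exists with probability at least $e^{-o(P)}$. Large values are attainable by Eq. (A2). By a diagonal argument, there is a least attainable value $t$. We pass to its subsequence. Minimality implies that $d_\eta\ge t-\varepsilon$ w.h.p., for each $\varepsilon>0$. It remains to bound $d$ from above.

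*Step 1: remove the special directions.* Suppose that w.h.p. there is a $t$-fit in a subspace $\mathcal W\subset\mathbb R^m\times V$. By (b), this holds for the whole space. Let $\varphi$ be a linear functional. One of the halves $\mathcal W\cap\{\pm\varphi\ge0\}$ contains a fit with probability at least $1/3$. By (b), w.h.p. both halves do. By (a), so does $\mathcal W\cap\ker\varphi$.

Condition (3) provides a subspace $W$ of codimension at most $\ell$ on which $\|LH\|\le\sqrt\Lambda\|H\|$. After at most $K+\ell$ repetitions of the argument, w.h.p. there is a $t$-fit $(H,0)$ with $H\in W$.

*Step 2: the violated blocks are small.* Fix $\varepsilon>0$. We claim that w.h.p. every such fit satisfies
$$\|(LH)_{I(H)}\|\le\varepsilon\sqrt P,\tag{A3}$$
where the subscript denotes restriction to a set of blocks.

Suppose that this fails with probability bounded away from zero along a subsequence. Since $H\in W$ and $\|\xi\|=O(\sqrt P)$ w.h.p., we may assume $\|LH\|\le\kappa\sqrt P$ for a constant $\kappa$. There are $e^{o(P)}$ possible sets $I=I(H)$. For each of them, the shell $\varepsilon\sqrt P<\|b\|\le\kappa\sqrt P$ in $\mathbb R^{(D+1)|I|}$ splits into at most $(1+4\kappa/\varepsilon)^{(D+1)|I|}=e^{o(P)}$ cells of diameter at most $\varepsilon\sqrt P$. Hence there are a deterministic set $I$ and a cell $Q$ such that
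$$\mathcal F=\{(H,0):H\in W,\ (LH)_I\in Q\}$$
contains a $t$-fit with probability at least $e^{-o(P)}$.

By (b), w.h.p. there are $(H_1,0),(H_2,0)\in\mathcal F$ such that $(H_1,0)$ and $(-H_2,0)$ both fit $X$. These fits are far apart: with $b_i=(LH_i)_I$,
$$\sqrt\Lambda\,\|H_1+H_2\|\ge\|b_1+b_2\|\ge2\|b_1\|-\|b_1-b_2\|\ge\varepsilon\sqrt P .$$
Their midpoint violates $o(P)$ constraints, and the parallelogram law gives
$$\frac1P\Big\|\frac{H_1-H_2}2-\xi\Big\|^2\le t^2-\frac{\varepsilon^2}{4\Lambda}+o(1).$$
This is either impossible or makes a smaller value than $t$ attainable. The claim follows.

*Step 3: repair.* Take a fit from Step 1 that satisfies Eq. (A3), and replace each violated block $(LH)^\mu$ by $\gamma y^\mu e_0$. All constraints now hold. Since $\|L^{-1}\|\le\lambda^{-1/2}$, the vector $H$ moves by at most $(\varepsilon+o(1))\sqrt{P/\lambda}$. Thus $d\le t+\varepsilon/\sqrt\lambda+o(1)$ w.h.p., and $\varepsilon$ is arbitrary. ∎

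*Proof of part (i) of the Theorem.* Condition on $G_0$. For each context, apply Lemma 2 with $\eta=0$ and
$$C^\mu=\{h:\langle h,(1,s)\rangle\ge\gamma\ \text{ for all }s\in\mathcal S^\mu_c\}.\tag{A4}$$
The two ends of Eq. (6) are $\sqrt P\,d_0$ and $\sqrt P\,d$. Equation (5) therefore gives $\sqrt{N_*/P}-\sqrt Z\to0$ in $L^2$. Since $\mathbb EZ$ is bounded by Eq. (A2), the Cauchy–Schwarz inequality gives $\mathbb E|N_*/P-Z|\to0$. ∎

### 3. Self-averaging

*Proof of part (ii) of the Theorem.* Fix a context and use the sets in Eq. (A4). There are finitely many contexts, so it suffices to show that $\operatorname{Var}d\to0$ when $G_0$ is also random. Put $\beta=(P/\|\Sigma\|)^{1/4}\to\infty$ and
$$\tilde d=\inf_H\Big[\frac{\|H-\xi\|}{\sqrt P}+\frac{\beta\,|I(H)|}P\Big],\qquad \Psi=\mathbb E_{y,\xi}\,\tilde d .$$
For $\eta=\beta^{-1/2}$ we have $\min(d_\eta,\sqrt\beta)\le\tilde d\le d$. Lemma 2 and Eq. (A2) then give $d-\Psi\to0$ in $L^2$.

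Regard $\Psi$ as a function of $z=LG_0$. The set $C^\mu$ depends only on the block $z^\mu$, so changing one block changes $\Psi$ by at most $\beta/P$. Write $z=z'+z''$, where $z'$ and $z''$ are independent and have independent Gaussian columns with covariances $\lambda I$ and $\Sigma-\lambda I$. Given $z''$, the blocks are independent, so $\operatorname{Var}(\Psi\mid z'')\le\beta^2/P$.

Shifting one block of $z''$ by $h$ changes the conditional law of that block of $z$ by at most $\|h\|/\sqrt\lambda$ in total variation. It therefore changes $\mathbb E[\Psi\mid z'']$ by at most $\beta\|h\|/(P\sqrt\lambda)$. Summing over the blocks shows that this conditional mean is $\beta/\sqrt{\lambda P}$-Lipschitz in $z''$. Consequently,
$$\operatorname{Var}\Psi\le\frac{\beta^2}P+\frac{\beta^2\|\Sigma\|}{\lambda P}\to0 .\qquad∎$$

## Appendix B: Gordon's inequality

We prove Eq. (A1) by the standard interpolation argument [18]. Take finitely many pairs $(e_i,H_i)\in T\times B$ and finitely many unit vectors $u_j\in\mathbb R^m$. Let $g$ be a standard Gaussian scalar, with $g,\Gamma_n,\xi,\zeta$ independent. Set
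$$Y_{ij}=\langle u_j,\Gamma_ne_i\rangle+g,\qquad Y'_{ij}=\langle u_j,\xi\rangle-\langle e_i,\zeta\rangle,\qquad a_{ij}=-\langle u_j,H_i\rangle-\psi(e_i).$$
The covariance of $Y$ minus that of $Y'$ has entries
$$\Omega_{ij,i'j'}=(1-\langle e_i,e_{i'}\rangle)(1-\langle u_j,u_{j'}\rangle)\ge0,$$
which vanish for $i=i'$. For $\beta>0$, consider
$$F(x)=-\frac1\beta\log\sum_i\Big(\sum_je^{\beta x_{ij}}\Big)^{-1}.$$
For $i\ne i'$, it satisfies $\partial_{ij}\partial_{i'j'}F=\beta\,\partial_{ij}F\,\partial_{i'j'}F\ge0$. Gaussian integration by parts gives
$$\frac{d}{dt}\,\mathbb EF\big(\sqrt t\,Y+\sqrt{1-t}\,Y'+a\big)=\frac12\sum\Omega_{ij,i'j'}\,\mathbb E\,\partial_{ij}\partial_{i'j'}F\ge0 .$$
As $\beta\to\infty$, $F$ tends uniformly to $\min_i\max_jx_{ij}$. Letting the $u_j$ become dense in the sphere, we obtain
$$\mathbb E\min_i\big[\|\Gamma_ne_i-H_i\|-\psi(e_i)\big]\ge\mathbb E\min_i\big[\|\xi-H_i\|-\langle e_i,\zeta\rangle-\psi(e_i)\big].$$
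The right side is at least the right side of Eq. (A1). Finally, let $(e_i,\psi(e_i),H_i)$ run through a countable dense subset of all such triples, and use monotone convergence. ∎

## Appendix C: Allowing equality in the margin

Ref. [5] asks for a margin of at least $\gamma$. This can only decrease the critical dimension, so only the lower bound needs checking. Suppose that a unit vector $w=(a,e)$ satisfies $Gw\in\mathcal H_c$.

If $e\ne0$, then $G_1e/\|e\|\in\mathcal H_c+V$, because $\|e\|\le1$. If $e=0$ and $\gamma>0$, then for any unit vector $e'$ we have $G_1e'+tG_0a\in\mathcal H_c$ for large $t$. In both cases $N\ge K+n(\mathcal H_c+V)$. The first bound of Lemma 1, together with Lemma 2, gives the required lower bound. So the Theorem holds unchanged for $\gamma>0$.

At $\gamma=0$, a readout could "classify" a context lying in a hyperplane by vanishing on it. For this case only, assume that every nonempty context has positive Lebesgue measure in the first $K$ coordinates, and that $\Sigma$ has bounded diagonal. We show that w.h.p. no nonempty context has a solution with $e=0$.

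Fix $s\in\mathcal S$, and let $p^\mu\in\mathbb R^K$ be the first $K$ coordinates of $x^\mu(s)$. The decomposition $z=z'+z''$ writes these points as i.i.d. nondegenerate Gaussians plus shifts of bounded variance, independent of those Gaussians. With probability $1-O(b^{-2})$, at least half of the shifts have norm at most $b$. Each corresponding point falls in context $c$ with conditional probability bounded below. Hence the number $q$ of points in context $c$ tends to infinity in probability.

These points are almost surely in general position. If $a\ne0$ satisfies $y^\mu\langle a,p^\mu\rangle\ge0$ for all of them, equality holds for at most $K-1$ points, which are linearly independent. A small perturbation of $a$ therefore makes every inequality strict. By Cover's count [1], $q$ points in general position in $\mathbb R^K$ with uniform random labels are strictly separable through the origin with probability
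$$2^{1-q}\sum_{j<K}\binom{q-1}{j}.$$
This tends to zero. Since $N_*/P$ is uniformly integrable, the exceptional event does not affect the Theorem. ∎
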